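\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\def\avg{\frac1n\sum_{i=1}^n}

\begin{document}
\title{Adversarial Influence Functions for Singular and Interpolating Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial influence function (AIF) of Deng, Dwork, Wang and Zhang is the derivative of an adversarially trained parameter with respect to the attack radius. Their formula needs a positive definite Hessian and non-zero input gradients, and both conditions fail for overparametrized models that fit their data. In this paper we remove both conditions, together with convexity. We show that the AIF solves an explicit two-stage game built from the third-order Taylor polynomial of the loss. The robust optimizer moves at most linearly in the radius if the index of this game is positive, and faster if it is negative; when the index is zero, third-order information does not decide in general. As a special case we obtain a closed form for singular Hessians, with a term that the pseudo-inverse misses. For interpolating nonlinear regression we derive a second game. There, smooth attack norms move the optimizer only by the square of the radius, with an explicit coefficient, whereas $\ell_\infty$ attacks can move it linearly. We also show that computing the AIF of an $\ell_\infty$ attack is NP-hard even under the original assumptions. Finally, we extend the results to kernel regression and Wasserstein distributionally robust optimization.
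\end{abstract}

\section{Introduction}
Adversarial training protects a predictor against small input perturbations by solving a robust optimization problem \cite{madry}. Given a loss $l$ and an attack norm with unit ball $B$, it replaces the risk $L(\theta)=\E\, l(\theta,x,y)$ by
\[
L_\eps(\theta)=\E\max_{u\in B}l(\theta,x+\eps u,y).
\]
A basic question is how a minimizer $\theta_\eps$ of $L_\eps$ departs from a minimizer $\theta_0$ of $L$. Deng, Dwork, Wang and Zhang \cite{deng} called the limit $\cI=\lim_{\eps\downarrow0}(\theta_\eps-\theta_0)/\eps$ the adversarial influence function (AIF). Their main result, Theorem 4.1 of \cite{deng}, states that for an $\ell_p$ attack on a sample of size $n$,
\begin{equation}\label{eq:old}
\cI=-H^{-1}\Phi,\qquad \Phi=\avg C_i\phi_i .
\end{equation}
Here $H=\nabla^2L(\theta_0)$, $C_i$ is the mixed derivative of the $i$-th loss in $\theta$ and $x$, and $\phi_i\in B$ is the direction in which this loss increases fastest. The theorem assumes that $L$ is strongly convex, that $H$ is positive definite, and that no input gradient $\nabla_xl(\theta_0,x_i,y_i)$ vanishes.

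These assumptions exclude many models of interest. When a model with more parameters than samples fits its data under the squared loss, $H$ is singular and every input gradient of the loss is zero. The difficulties are also linked. If $L$ has many minimizers, an $\ell_\infty$ attack selects one by minimizing $\ell_1$ norms of input gradients, and this forces ties between attack directions (Theorem~\ref{thm:regression}). The obvious repairs give wrong answers: one can neither replace $H^{-1}$ by a pseudo-inverse (Example~\ref{ex:index}) nor replace $L_\eps$ by its first-order expansion in $\eps$ (Example~\ref{ex:tie}).

We resolve these difficulties with a two-stage game. In the first stage the learner plays against a randomized adversary, with the quadratic Taylor term of the loss as payoff. In the second stage, cubic terms and the curvature of the norm break the remaining ties. Our main result, Theorem~\ref{thm:main}, shows that every cluster point of $(\theta_\eps-\theta_0)/\eps$ solves this game. It also gives a sufficient and a necessary condition for this quotient to be bounded, which differ only in the strictness of one inequality. It needs no more smoothness of the loss than \cite{deng}, and it does not assume that the minimizers of $L$ form a manifold.

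Section~\ref{sec:setup} fixes notation and Section~\ref{sec:game} introduces the games. Section~\ref{sec:aif} contains the main theorem and its counterpart for interpolating models. Section~\ref{sec:cases} studies computational complexity and general regression models, and Section~\ref{sec:ext} treats kernels and distributional robustness. Proofs are in the appendix.

\subsection{Related work}
\noindent\textbf{Sensitivity of robust optimizers}\quad
Bartl, Drapeau, Ob{\l}\'oj and Wiesel \cite[Theorem 5]{bartl} proved an analogue of \eqref{eq:old} for Wasserstein balls around a general distribution. They assume an invertible Hessian, a strictly convex dual norm, and a non-vanishing input gradient (unless the mixed derivative vanishes). They allow a singular Hessian when differentiating the optimal value, but not the optimizer. Sauldubois \cite{sauldubois} expands worst-case values to higher order. Xie and Huo \cite{xie} treat $\ell_\infty$ attacks on generalized linear models with a non-singular Hessian, where ties produce a lasso-type limit. Their limit problem for slowly vanishing radii is an instance of \eqref{eq:G} below in which the input Hessian plays no role. The first-order link with gradient regularization is developed in \cite{gao}.

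\noindent\textbf{Overparametrized models}\quad
In overparametrized linear regression, adversarial training with a small radius returns exactly the minimum-norm interpolant \cite{ribeiro}, and the same holds for Wasserstein balls \cite{stefansson}. Zhang and Li \cite{zhangli} identify the small-radius limit in kernel regression through input gradients at the data. The selection rule in Theorem~\ref{thm:interp} is the nonlinear version of these results. To our knowledge, the derivative of the robust optimizer at the selected point had not been determined for general singular or interpolating models.

\noindent\textbf{Perturbation analysis}\quad
We borrow two ideas. Selecting limits by successive minimization problems is the method of \cite{anzellotti,attouch}. Testing curvature against the optimal multipliers of a linearized problem comes from parametric programming \cite{auslender,bonnans}. That theory computes derivatives of solutions under quadratic growth of the unperturbed problem at an isolated solution. For non-isolated solutions, Shapiro \cite{shapiro} bounds the distance to the solution set and expands the optimal value. In our problem the curvature along $\ker H$ is supplied by the perturbation itself, and it vanishes with $\eps$.

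\section{Setup and Notation}\label{sec:setup}
Inputs lie in $\R^m$ and parameters in a compact set $\Theta\subset\R^d$. The symbol $\E$ is the average over a fixed sample $(x_i,y_i)_{i\le n}$, except in Theorem~\ref{thm:nonsingular}. The loss is at least $C^2$ in $(\theta,x)$ on a neighborhood of $\Theta$ and of the inputs. The attack norm is $\|\cdot\|$, its dual is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The scale factor $\E\|x\|_p$ used in \cite{deng} is absorbed into $\|\cdot\|$. For a matrix $A$ we write $A[z]=z^TAz$, and $A^+$ is the pseudo-inverse.

Throughout, $\theta_\eps$ is any minimizer of $L_\eps$ over $\Theta$, and \textbf{we assume that $\theta_\eps$ converges to an interior point $\theta_0$ of $\Theta$} as $\eps\downarrow0$, possibly along a sequence. Uniformly on $\Theta$,
\[
L_\eps=L+\eps R+O(\eps^2),\qquad R(\theta)=\E\|\nabla_xl(\theta,x,y)\|_* .
\]
Hence $\theta_0$ minimizes $L$, and it minimizes $R$ among the minimizers of $L$. If there is only one such point, as in \cite{deng}, convergence is automatic. In general it holds along subsequences.

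Put $H=\nabla^2L(\theta_0)\succeq0$. At the point $(\theta_0,x,y)$ let
\[
a=\nabla_xl\in\R^m,\qquad C=\nabla_\theta\nabla_x^Tl\in\R^{d\times m},\qquad D=\nabla_x^2l ,
\]
with a subscript $i$ at the $i$-th data point. If $l$ is $C^3$, let $T_i(v,u)$ be the homogeneous cubic term in the Taylor expansion of $l(\theta_0+v,x_i+u,y_i)$. The set of steepest directions for $a$ is
\[
U(a)=\{u\in B:a^Tu=\|a\|_*\},\qquad\text{so that } U(0)=B.
\]

We call the norm \emph{regular at $a$} if $a=0$, if $B$ is a polytope, or if $\|\cdot\|_*$ is $C^2$ near $a$. We set $N(a)=0$ in the first two cases, and let $N(a)$ be the Hessian of $\|\cdot\|_*$ at $a$ in the third. For $p\in[1,2]\cup\{\infty\}$, the $\ell_p$ norm is regular everywhere. For $2<p<\infty$, it is regular at $0$ and at every vector without zero coordinates.

\section{Influence Games}\label{sec:game}
We describe the limit problem abstractly, since it will arise in two different ways.

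\begin{definition}[Influence game]
An influence game on a Euclidean space $V$ consists of a non-empty compact metric space $U$ and two functions on $V\times U$,
\[
Q(v,u)=\tfrac12H[v]+c(u)^Tv+e(u),\qquad K(v,u)=T(v)+P(v,u).
\]
Here $H\succeq0$, the functions $c$ and $e$ are continuous, $T$ is a cubic form vanishing on $\ker H$, and $P$ is a polynomial of degree at most two in $v$ whose coefficients are continuous in $u$.
\end{definition}

For a probability measure $\mu$ on $U$, let $Q_\mu$ and $K_\mu$ be the averages of $Q$ and $K$ over $u\sim\mu$. The first stage is described by
\[
G(v)=\max_{u\in U}Q(v,u),\qquad S=\argmin_{v\in V}G(v),\qquad \Lambda=\{\mu:\inf Q_\mu=\inf G\}.
\]
Thus $S$ is the set of optimal moves of the learner, and $\Lambda$ is the set of optimal randomized attacks. The directions in which $G$ does not increase form the cone
\[
\cC=\{z\in\ker H:\ c(u)^Tz\le0\text{ for all }u\in U\}.
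\]

\begin{lemma}\label{lem:game}
Let $v\in S$. Then $\Lambda$ is non-empty, and it consists exactly of the probability measures on $U_v=\argmax_uQ(v,u)$ that satisfy $Hv+\int c\,d\mu=0$. Moreover, $S+\cC=S$ and $S-S\subseteq\ker H$.
\end{lemma}

Suppose that $S\ne\emptyset$. Since $T$ vanishes on $\ker H$, the restriction of $K_\mu$ to the affine space $S+\ker H$ has degree at most two. Let $E_\mu$ be its Hessian, a quadratic form on $\ker H$.

\begin{definition}[Solutions and index]
The solution set and the index of the game are
\[
S^*=\argmin_{v\in S}\ \max_{\mu\in\Lambda}K_\mu(v),\qquad
\gamma=\min_{z\in\cC,\ |z|=1}\ \max_{\mu\in\Lambda}E_\mu[z].
\]
If $\cC=\{0\}$, then $G$ is coercive, so $S\neq\emptyset$, and we set $\gamma=+\infty$. If $S=\emptyset$, we set $S^*=\emptyset$ and $\gamma=-\infty$.
\end{definition}

\section{Adversarial Influence Function}\label{sec:aif}
The game of a loss $l$ is played on $V=\R^d$, with $U=U(a_1)\times\dots\times U(a_n)$ and
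\begin{equation}\label{eq:game}
\begin{aligned}
Q(v,u)&=\tfrac12H[v]+\avg\Big(v^TC_iu_i+\tfrac12D_i[u_i]\Big),\\
K(v,u)&=\avg\Big(T_i(v,u_i)+\tfrac12N(a_i)\big[C_i^Tv+D_iu_i\big]\Big).
\end{aligned}
\end{equation}
The part of $K$ that is cubic in $v$ is the cubic Taylor term of $L$. It vanishes on $\ker H$ because $\theta_0$ is an interior minimizer, so \eqref{eq:game} is an influence game.

\begin{theorem}\label{thm:main}
Suppose that $l$ is $C^3$ and that the norm is regular at each $a_i$. Let $v_\eps=(\theta_\eps-\theta_0)/\eps$, and consider the game \eqref{eq:game}.
\begin{itemize}
\item[I.] Every cluster point of $v_\eps$ belongs to $S^*$.
\item[II.] If $\gamma>0$, then $v_\eps$ is bounded. Hence $S^*\neq\emptyset$ and $\operatorname{dist}(v_\eps,S^*)\to0$.
\item[III.] If $\gamma<0$, then $|v_\eps|\to\infty$.
\item[IV.] If $S\neq\emptyset$ and every $E_\mu$, $\mu\in\Lambda$, is positive definite on the linear span of $S-S$, then $S^*$ is a single point and $v_\eps$ converges to it.
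\end{itemize}
\end{theorem}

The condition in IV holds whenever $S$ is a single point, and in particular whenever $H\succ0$. In case II, the model sensitivity $L(\theta_\eps)-L(\theta_0)$ of \cite{deng} equals $\frac12\eps^2H[v]+o(\eps^2)$ for any $v\in S$, even if $S^*$ has several points. When the steepest directions are unique, the game has a closed-form solution.

\begin{corollary}\label{cor:closed}
In Theorem~\ref{thm:main}, suppose that $U(a_i)=\{\phi_i\}$ for all $i$, and define $\Phi$ by \eqref{eq:old}. Let $v_0=-H^+\Phi$, let the columns of $Z$ be an orthonormal basis of $\ker H$, and let $E=Z^T\nabla_v^2K(v_0,\phi)Z$. If $\Phi$ lies in the range of $H$ and $E\succ0$, then
\begin{equation}\label{eq:closed}
\cI=-H^+\Phi-ZE^{-1}Z^T\nabla_vK(v_0,\phi).
\end{equation}
If $\Phi$ is not in the range of $H$, or if $E$ has a negative eigenvalue, then $|\theta_\eps-\theta_0|/\eps\to\infty$.
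\end{corollary}

\begin{remark}
Suppose in addition that the minimizers of $L$ form a $C^2$ manifold with tangent space $\ker H$ at $\theta_0$. Since $\theta_0$ minimizes $R$ on it, $\Phi=\nabla R(\theta_0)$ lies in the range of $H$. A curve in the manifold with velocity $w$ and acceleration $z$ at $\theta_0$ satisfies $Hz=-\nabla^3L(w,w,\cdot)$. The second derivative of $R$ along it is therefore $\nabla^2R[w]+\nabla^3L(v_0,w,w)=\nabla_v^2K(v_0,\phi)[w]$. So $E\succ0$ says exactly that the minimum of $R$ on the manifold is non-degenerate.
\end{remark}

\begin{example}\label{ex:index}
Take $n=d=1$, $\Theta=[-1,1]$ and the $\ell_\infty$ attack. Write $\xi=x-x_1$ and let $k=\pm1$. In each case below $L\equiv0$ and $\theta_0=0$.
\begin{itemize}
\item[(a)] For $l=(1+\theta^2/2)\xi+\theta\xi^2$ we have $L_\eps=\eps(1+\theta^2/2)+\eps^2\theta$, so $\cI=-1$. Here $\Phi=0$. The pseudo-inverse and the damped inverse used in \cite{koh,deng} both predict $0$, and the whole AIF comes from the second term of \eqref{eq:closed}.
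\item[(b)] For $l=\xi_1+(\theta^2+k\xi_1)\xi_2$ we have $L_\eps=\eps+\eps|\theta^2+k\eps|$ and $\gamma=2k$. Indeed, $\theta_\eps=0$ for $k=1$ and $\theta_\eps=\pm\sqrt\eps$ for $k=-1$. The functions $L$ and $R$ do not depend on $k$.
\item[(c)] For $l=(1+\theta^4)\xi+k\theta^2\xi^2$ the third-order Taylor polynomial does not depend on $k$, and $\gamma=0$. Now $\theta_\eps=0$ for $k=1$ and $\theta_\eps=\pm\sqrt{\eps/2}$ for $k=-1$. Thus neither II nor III extends to $\gamma=0$.
\end{itemize}
\end{example}

If $H\succ0$, only the first stage is needed. We can then weaken the remaining assumptions and cover the population AIF as well.

\begin{theorem}\label{thm:nonsingular}
Let $\|\cdot\|$ be any norm, and let $\E$ refer to any compactly supported distribution. Suppose that $l$ and its derivatives in $(\theta,x)$ up to order two are continuous in $(\theta,x,y)$, and that $H\succ0$. Then the AIF exists and is the unique minimizer of
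\begin{equation}\label{eq:G}
G(v)=\tfrac12H[v]+\E\max_{u\in U(a)}\Big(v^TCu+\tfrac12D[u]\Big).
\end{equation}
For a finite sample, $\cI=-H^{-1}\avg C_i\int u_i\,d\mu$ for every $\mu\in\Lambda$.
\end{theorem}

For $1<p<\infty$ and non-zero input gradients, each $U(a_i)$ is a point and we recover \eqref{eq:old}. In general, $\phi_i$ must be replaced by the mean of an optimal randomized attack.

\subsection{Interpolating models}\label{sec:interp}
Let $l=\frac12(f(\theta,x)-y)^2$, with residuals $r_i(\theta)=f(\theta,x_i)-y_i$. We call $\theta\in\Theta$ an interpolant if $r(\theta)=0$. Both $L$ and $R$ vanish at every interpolant, so the selection happens at a higher order and we need a different game. Put
\[
b_i(\theta)=\nabla_xf(\theta,x_i),\qquad \Omega(\theta)=\frac1{2n}\sum_{i=1}^n\|b_i(\theta)\|_*^2,
\]
and abbreviate $b_i=b_i(\theta_0)$. Let $J\in\R^{n\times d}$ be the Jacobian of $r$ at $\theta_0$, and let $\Pi$ be the orthogonal projection onto $\ker J$. Define $\tilde C_i,\tilde D_i,\tilde T_i$ like $C_i,D_i,T_i$, with $f$ in place of $l$.

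The learner chooses $v=(w,t)\in V=\ker J\times\R^n$, where $w$ is a move along the interpolants and $t$ is a vector of rescaled residuals. The adversary chooses $u\in U=\prod_i\big(U(b_i)\cup U(-b_i)\big)$. With $\eta=J^+\big(t_j-\frac12\nabla^2r_j(\theta_0)[w]\big)_{j\le n}$, set
\[
\alpha_i=t_i+w^T\tilde C_iu_i+\tfrac12\tilde D_i[u_i],\qquad
\beta_i=\eta^T\tilde C_iu_i+\tilde T_i(w,u_i)-\tilde T_i(w,0),
\]
and
\begin{equation}\label{eq:game2}
\begin{aligned}
Q(v,u)&=\avg(b_i^Tu_i)\,\alpha_i,\\
K(v,u)&=\avg\Big(\tfrac12\alpha_i^2+(b_i^Tu_i)\,\beta_i+\tfrac12\|b_i\|_*\,N(b_i)\big[\tilde C_i^Tw+\tilde D_iu_i\big]\Big).
\end{aligned}
\end{equation}
This is an influence game whose matrix $H$ and cubic form $T$ are zero.

\begin{theorem}\label{thm:interp}
Suppose that $f$ is $C^3$, that an interpolant exists, and that $J$ has rank $n$. Then, for every norm, $\theta_0$ is an interpolant, it minimizes $\Omega$ among the interpolants, and $L(\theta_\eps)=O(\eps^4)$. If the norm is regular at each $b_i$, then statements I--IV of Theorem~\ref{thm:main} hold for the game \eqref{eq:game2} and
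\[
v_\eps=(w_\eps,t_\eps)=\big(\Pi(\theta_\eps-\theta_0)/\eps,\ r(\theta_\eps)/\eps^2\big).
\]
Here $t_\eps$ is always bounded, and $(\theta_\eps-\theta_0)/\eps=w_\eps+O(\eps)$ whenever $w_\eps$ is bounded.
\end{theorem}

The rank condition says that the tangent kernel matrix $JJ^T$ is invertible. For smooth norms, symmetry cancels the linear term, and we can compute the next one. Let $\phi_i(\theta)$ be the gradient of $\|\cdot\|_*$ at $b_i(\theta)$. With derivatives of $f$ taken at $(\theta,x_i)$, put
\[
\kappa_i(\theta)=\tfrac12\nabla_x^2f[\phi_i],\qquad
\tau_i(\theta)=\tfrac16\nabla_x^3f(\phi_i,\phi_i,\phi_i)+\tfrac12N(b_i(\theta))\big[\nabla_x^2f\,\phi_i\big],
\]
and $\Omega_2(\theta)=\avg\|b_i(\theta)\|_*\tau_i(\theta)$. Let $\lambda$ solve $\nabla\Omega(\theta_0)+J^T\lambda=0$, and let $A=\nabla^2(\Omega+\lambda^Tr)(\theta_0)$.

\begin{theorem}\label{thm:two}
In Theorem~\ref{thm:interp}, suppose that $f$ is $C^\infty$, that $\|\cdot\|_*$ is $C^\infty$ near each $b_i$, and that $A$ is positive definite on $\ker J$. Then $\theta_\eps=\theta_0+\eps^2\cI_2+O(\eps^4)$, where $(\cI_2,\nu)$ is the unique solution of
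\begin{equation}\label{eq:two}
\begin{pmatrix}A&J^T\\ J&0\end{pmatrix}\begin{pmatrix}\cI_2\\ \nu\end{pmatrix}
=-\begin{pmatrix}\nabla(\Omega_2+\lambda^T\kappa)(\theta_0)\\ \kappa(\theta_0)\end{pmatrix}.
\end{equation}
Moreover, $L(\theta_\eps)=\frac{1}{2n}|\kappa(\theta_0)|^2\eps^4+O(\eps^6)$.
\end{theorem}

For the $\ell_2$ attack, the condition on the norm means that all $b_i\neq0$. If $\kappa(\theta_0)\ne0$, the displacement has order exactly $\eps^2$. In linear regression $\kappa=\tau=0$, in agreement with \cite{ribeiro}.

\begin{example}
Let $n=1$, $\xi=x-x_1$, and $f-y_1=\theta_1+(1-\theta_2/2)\xi_1+\theta_2\xi_2+\xi_1\xi_2$ on $\Theta=[-1,1]^2$. Under the $\ell_2$ attack, $\theta_0=(0,2/5)$ and $\kappa(\theta_0)=2/5$, so the displacement has order $\eps^2$. Under the $\ell_\infty$ attack, $\theta_0=(0,0)$ and
\[
G(w,t)=\max\{t+|1+w|,\ -t+|1-w|\}-w/2 .
\]
Its only minimizer is $(w,t)=(1,-1)$. Thus $\cI=(0,1)$, and the displacement has order $\eps$.
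\end{example}

\section{Case Studies of Adversarial Influence Functions}\label{sec:cases}
\subsection{Attack Norm and Computational Cost}
Under an $\ell_\infty$ attack, ties arise as soon as one coordinate of an input gradient is zero. The hypotheses of \cite[Theorem 4.1]{deng} allow this, and formula \eqref{eq:old} can then fail.

\begin{example}\label{ex:tie}
Let $n=d=1$, $\|x_1\|_\infty=1$, $\xi=x-x_1$ and $l=\frac12\theta^2+\xi_1+\theta\xi_2+\xi_1\xi_2$. Then $H=1$ and $a_1=(1,0)^T$. Since $L_\eps=\frac12\theta^2+\eps+\eps|\theta+\eps|$, the AIF is $-1$. The formula in \cite{deng} takes $\phi_1=(1,0)^T$ and returns $0$. The gradient-regularized risk $L+\eps R$ is also minimized at $0$.
\end{example}

Unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable formula repairs this.

\begin{theorem}\label{thm:hard}
For $\ell_\infty$ attacks, computing the AIF within additive error $1/3$ is NP-hard under Turing reductions. This holds already for $n=d=1$ and quadratic losses with $H=1$ and $a_1\ne0$.
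\end{theorem}

By contrast, for the $\ell_2$ attack each $U(a_i)$ is a point or the whole ball. By the S-lemma \cite{polik}, $\max_{|u|\le1}(v^TC_iu+\frac12D_i[u])\le s$ holds if and only if
\[
\begin{pmatrix}\lambda I-D_i&-C_i^Tv\\ -v^TC_i&2s-\lambda\end{pmatrix}\succeq0\quad\text{for some }\lambda\ge0 .
\]
For a finite sample, minimizing \eqref{eq:G} is then a semidefinite program of polynomial size.

\subsection{General Regression Models}
We now verify the index condition for the general regression models $f(\theta,x)=\theta^T\varphi(x)$ considered in \cite{deng}, allowing a singular design.

\begin{theorem}\label{thm:regression}
Let $\varphi$ be $C^3$, let $l$ be the squared loss, and let $B$ be a polytope.
\begin{itemize}
\item[I.] If $\theta_0$ is the only minimizer of $R$ among the minimizers of $L$, then the game \eqref{eq:game} has $\gamma=+\infty$. If, moreover, $H$ is singular, then some $U(a_i)$ has more than one point.
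\item[II.] In the setting of Theorem~\ref{thm:interp}, if $\theta_0$ is the only minimizer of $\Omega$ among the interpolants, then the game \eqref{eq:game2} has $\gamma>0$.
\end{itemize}
In both cases $|\theta_\eps-\theta_0|=O(\eps)$.
\end{theorem}

\section{Further Extensions}\label{sec:ext}
The stacked vector $(x_1,\dots,x_n)$ can be regarded as a single input. Our theorems therefore apply to objectives and attack budgets that couple the data points.

\subsection{AIF of kernel regressions}
The kernel objective of \cite[Section 6.1]{deng} is a function of the stacked input, attacked in the norm $\max_i\|\delta_i\|$. Its ridge penalty gives $H\succ0$. For every $C^2$ kernel, Theorem~\ref{thm:nonsingular} thus gives the AIF without the non-zero gradient assumption of \cite[Corollary 6.1]{deng}.

\subsection{Distributional adversarial influence function}
Let $L^{\rm DRO}_\eps(\theta)$ be the supremum of the expectation of $\avg l(\theta,x_i+\delta_i,y_i)$ over random vectors $\delta_i$ for which $\avg|\delta_i|^2$ has expectation at most $\eps^2$. This is the worst risk over a $2$-Wasserstein ball around the sample, with labels held fixed.

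\begin{corollary}\label{cor:dro}
Suppose that $l$ is $C^3$ and that $\nabla_x^2l(\cdot,\cdot,y_i)$ is bounded on $\Theta\times\R^m$ for each $i$. Let minimizers of $L_\eps^{\rm DRO}$ converge to an interior point $\theta_0$ at which some $a_i\neq0$. Then Corollary~\ref{cor:closed} holds for these minimizers, with the game formed from the stacked input and the norm $(\avg|\delta_i|^2)^{1/2}$. In this game,
\[
\Phi=\Big(\avg|a_i|^2\Big)^{-1/2}\avg C_ia_i .
\]
\end{corollary}

For $H\succ0$ this is the formula of \cite[Theorem 5]{bartl}. For empirical $2$-Wasserstein balls, the corollary extends that formula to singular Hessians.

\section{Conclusions and Future Work}
We have characterized the AIF without convexity, invertibility of the Hessian, or non-vanishing input gradients. Ties between attacks are settled by a randomized adversary who sees the input Hessian. The directions that remain flat are settled by third derivatives.

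Two directions remain open. First, we do not determine the rate when the index is zero. This case is relevant to models so wide that $\Omega$ vanishes on a continuum of interpolants. For singular Hessians we also leave out non-regular points of the norm, such as non-zero gradients with a zero coordinate when $2<p<\infty$. Second, our singular results concern smooth losses and a fixed sample. It would be useful to cover ReLU networks and to obtain error bounds that are uniform in $n$.

\newpage
\appendix
\noindent\textbf{\Large Appendix}
\section{Omitted Proofs}
We use Danskin's theorem \cite{danskin,bonnans} in two forms. First, $\partial G(v)$ is the convex hull of $\{Hv+c(u):u\in U_v\}$. Second, for continuous functions $q,k$ on a compact set,
\[
\max(q+\eps k)=\max q+\eps\max_{\argmax q}k+o(\eps).
\]
We also use the minimax theorem \cite{sion}: for a continuous bi-affine function, an infimum over a convex set commutes with a maximum over a compact convex set.

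\subsection{Proof of Lemma \ref{lem:game}}
Since $0\in\partial G(v)$, some probability measure $\mu$ on $U_v$ satisfies $Hv+\int c\,d\mu=0$. For any such $\mu$, the point $v$ minimizes the convex function $Q_\mu$, and $Q_\mu(v)=G(v)$. Hence $\mu\in\Lambda$. Conversely, if $\mu\in\Lambda$, then
\[
G(v)=\inf Q_\mu\le Q_\mu(v)\le G(v).
\]
The resulting equalities give $\nabla Q_\mu(v)=0$ and $\mu(U_v)=1$. Fixing one $\mu\in\Lambda$ shows that $Hv$ is constant on $S$. Finally, $G(v+z)\le G(v)$ for $z\in\cC$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:closed}}
The first lemma reduces the inner maximization to the steepest directions.

\begin{lemma}\label{lem:inner}
Let the norm be regular at $a$. As $\rho\to0$, uniformly over $C^2$ functions $\psi$ whose gradient and Hessian are bounded by $\rho$ on $B$,
\[
\max_{u\in B}\{a^Tu+\psi(u)\}=\|a\|_*+\max_{u\in U(a)}\Big\{\psi(u)+\tfrac12N(a)[\nabla\psi(u)]\Big\}+o(\rho^2).
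\]
\end{lemma}
\begin{proof}
The case $a=0$ is trivial. Suppose that $B$ is a polytope, and write $u\in B$ as a convex combination of vertices. The total weight of the vertices outside $U(a)$ is at most a constant times $\|a\|_*-a^Tu$. Moving this weight to a vertex in $U(a)$ gives
\begin{equation}\label{eq:eb}
\operatorname{dist}(u,U(a))\le M(\|a\|_*-a^Tu)
\end{equation}
for a constant $M$. For $\rho<1/M$, the maximum is therefore attained on $U(a)$.

Suppose that $\sigma=\|\cdot\|_*$ is $C^2$ near $a$. Then $U(a)=\{\phi\}$ with $\phi=\nabla\sigma(a)$. By first-order optimality, a maximizer $u^*$ satisfies $u^*=\nabla\sigma(a+\nabla\psi(u^*))=\phi+O(\rho)$. Put $\nu=\nabla\psi(\phi)$. The linearized objective $a^Tu+\psi(\phi)+\nu^T(u-\phi)$ is maximized at $\nabla\sigma(a+\nu)=\phi+O(\rho)$. At both maximizers the two objectives differ by $O(\rho^3)$. The maximum is thus
\[
\sigma(a+\nu)-\nu^T\phi+\psi(\phi)+O(\rho^3)=\sigma(a)+\psi(\phi)+\tfrac12N(a)[\nu]+o(\rho^2).\qedhere
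\]
\end{proof}

The second lemma is the core of the argument. From now on, $\rho=\eps(1+|v|)$.

\begin{lemma}\label{lem:core}
Fix an influence game. Let $g\ge0$ be a $C^3$ function near $0\in V$ with $g(h)=\frac12H[h]+T(h)+o(|h|^3)$. Let $G_\eps$ be defined on $\{v:\rho\le\rho_0\}$ for some $\rho_0>0$, and suppose that, uniformly as $\rho\to0$,
\begin{equation}\label{eq:expansion}
G_\eps(v)=\eps^{-2}g(\eps v)+\max_{u\in U}\big\{c(u)^Tv+e(u)+\eps P(v,u)\big\}+o\big(\eps(1+|v|)^2\big).
\end{equation}
If $v_\eps$ minimizes $G_\eps$ and $\eps v_\eps\to0$, then statements I--IV hold.
\end{lemma}
\begin{proof}
Since $G_\eps\to G$ uniformly on bounded sets, every cluster point of $v_\eps$ lies in $S$. If $S=\emptyset$, then $|v_\eps|\to\infty$ and we are done. Assume that $S\neq\emptyset$, and put $W=\min G$ and $\bar K=\max_{\mu\in\Lambda}K_\mu$.

\emph{Step 1: upper bound.} For $v\in S$ and $z\in V$, Danskin's theorem gives
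\[
G_\eps(v+\eps z)=W+\eps\max_{u\in U_v}\big\{(Hv+c(u))^Tz+K(v,u)\big\}+o(\eps).
\]
Write the maximum as a maximum over probability measures $\mu$ on $U_v$, take the infimum over $z$, and exchange the two operations. The inner infimum is $-\infty$ unless $Hv+\int c\,d\mu=0$. By Lemma~\ref{lem:game}, the result is $\bar K(v)$. Hence
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\frac{G_\eps(v_\eps)-W}{\eps}\le\inf_S\bar K .
\end{equation}

\emph{Step 2: lower bound.} Fix $v_0\in S$ and $\mu\in\Lambda$. A direct Taylor expansion of $g(\eps v)$ is too crude for large $v$. Instead we use $g\ge0$ to write
\[
g(\eps v)\ge g(\eps v)-g(\eps(v-v_0)).
\]
The function $g(h)-\frac12H[h]-T(h)$ has gradient $o(|h|^2)$, and the two arguments are at distance $\eps|v_0|$. This remainder therefore contributes $o(\eps\rho^2)$ to the difference, and
\[
\eps^{-2}g(\eps v)\ge v^THv_0-\tfrac12H[v_0]+\eps\big(T(v)-T(v-v_0)\big)+o\big(\eps(1+|v|)^2\big).
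\]
Bound the maximum in \eqref{eq:expansion} from below by its $\mu$-average. Lemma~\ref{lem:game} gives $\int c\,d\mu=-Hv_0$ and $W=Q_\mu(v_0)=\int e\,d\mu-\frac12H[v_0]$. The terms $v^THv_0$ cancel, and we obtain
\begin{equation}\label{eq:lower}
\frac{G_\eps(v)-W}{\eps}\ge\pi_\mu(v)+o\big((1+|v|)^2\big),\qquad \pi_\mu(v):=K_\mu(v)-T(v-v_0).
\end{equation}
The polynomial $\pi_\mu$ has degree at most two on all of $V$, and it equals $K_\mu$ on $v_0+\ker H$.

\emph{Step 3: statements I and III.} Let $v_0$ be a cluster point of $v_\eps$, and use it in Step 2. Then \eqref{eq:upper} and \eqref{eq:lower} give $K_\mu(v_0)\le\inf_S\bar K$ for all $\mu\in\Lambda$. So $v_0\in S^*$, which is I.

If $\gamma<0$, choose $z\in\cC$ with $\max_\mu E_\mu[z]<0$. For $v\in S$, the ray $v+sz$, $s\ge0$, stays in $S$. The coefficients of $K_\mu$ are bounded uniformly in $\mu$, so $\bar K(v+sz)\to-\infty$. Thus $S^*=\emptyset$, and III follows from I.

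\emph{Step 4: statement II.} Suppose that $|v_\eps|\to\infty$ and $v_\eps/|v_\eps|\to z$ along a subsequence. We have $G_\eps(v_\eps)\le G_\eps(0)=O(1)$ and $\eps(1+|v_\eps|)^2=o(|v_\eps|)$. So \eqref{eq:expansion} yields
\[
\eps^{-2}g(\eps v_\eps)+|v_\eps|\max_{u\in U}c(u)^Tz\le o(|v_\eps|).
\]
Dividing by $|v_\eps|^2$ gives $H[z]=0$. Dropping the non-negative first term and dividing by $|v_\eps|$ gives $\max_uc(u)^Tz\le0$. Hence $z\in\cC$. For each $\mu\in\Lambda$ we then have $\pi_\mu(v_\eps)/|v_\eps|^2\to\frac12E_\mu[z]$. By \eqref{eq:upper}, the left side of \eqref{eq:lower} is bounded above at $v=v_\eps$. Therefore $E_\mu[z]\le0$ for all $\mu\in\Lambda$, and $\gamma\le0$. This proves II.

\emph{Step 5: statement IV.} Since $\cC\subseteq S-S$, the hypothesis gives $\gamma>0$. Each $K_\mu$ is strictly convex on the convex set $S$. So is $\bar K$, because the maximum over the weakly compact set $\Lambda$ is attained. Hence $S^*$ has at most one point, and II completes the proof.
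\end{proof}

To prove Theorem~\ref{thm:main}, put
\[
\psi_i(u)=\eps^{-1}\big\{l(\theta_0+\eps v,x_i+\eps u,y_i)-l(\theta_0+\eps v,x_i,y_i)\big\}-a_i^Tu .
\]
The first term equals $\int_0^1\nabla_xl(\theta_0+\eps v,x_i+s\eps u,y_i)^Tu\,ds$. Expanding the $C^2$ function $\nabla_xl$ gives, uniformly on $B$,
\begin{gather*}
\psi_i(u)=\eps\big(v^TC_iu+\tfrac12D_i[u]\big)+\eps^2\big(T_i(v,u)-T_i(v,0)\big)+o(\rho^2),\\
\nabla\psi_i(u)=\eps(C_i^Tv+D_iu)+O(\rho^2),\qquad \nabla^2\psi_i(u)=O(\eps).
\end{gather*}
Apply Lemma~\ref{lem:inner} for each $i$ and average. Since $\rho^2/\eps=\eps(1+|v|)^2$, the function
\begin{equation}\label{eq:rescaled}
G_\eps(v)=\eps^{-2}\big\{L_\eps(\theta_0+\eps v)-L(\theta_0)-\eps R(\theta_0)\big\}
\end{equation}
satisfies \eqref{eq:expansion} for the game \eqref{eq:game}, with $g(h)=L(\theta_0+h)-L(\theta_0)\ge0$. Lemma~\ref{lem:core} gives the theorem.

In Corollary~\ref{cor:closed}, $G(v)=\frac12H[v]+\Phi^Tv$ up to a constant. If $\Phi$ is not in the range of $H$, then $S=\emptyset$. Otherwise $S=v_0+\ker H$, $\cC=\ker H$, and $\gamma$ is the least eigenvalue of $E$. For $E\succ0$, minimizing the quadratic $s\mapsto K(v_0+Zs,\phi)$ gives \eqref{eq:closed}. \qed

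\subsection{Proof of Theorem \ref{thm:nonsingular}}
Define $G_\eps$ by \eqref{eq:rescaled}. The second-order Taylor expansion of $l$ is uniform over the compact support, and $\nabla L(\theta_0)=0$. Hence, as $\rho\to0$,
\begin{gather*}
G_\eps(v)=\tfrac12H[v]+\E\,\Gamma_\eps(v)+o\big((1+|v|)^2\big),\\
\Gamma_\eps(v)=\max_{u\in B}\Big\{\frac{a^Tu-\|a\|_*}{\eps}+v^TCu+\tfrac12D[u]\Big\}.
\end{gather*}
The fraction is non-positive and vanishes exactly on $U(a)$. So there is a constant $M$, independent of $(\eps,x,y)$, such that $\Gamma_\eps$ is $M$-Lipschitz and $|\Gamma_\eps(0)|\le M$. As $H\succ0$, the inequality $G_\eps(v_\eps)\le G_\eps(0)$ shows that $v_\eps$ is bounded.

By compactness of $B$, $\Gamma_\eps(v)$ decreases to the maximum of $v^TCu+\frac12D[u]$ over $U(a)$. Dominated convergence and the Lipschitz bound give $G_\eps\to G$ uniformly on bounded sets. Since $G$ is strongly convex, $v_\eps$ converges to its unique minimizer. The last assertion follows from Lemma~\ref{lem:game}, which involves only $Q$. \qed

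\subsection{Proof of Theorem \ref{thm:interp}}
\emph{Step 1: selection.} Let $F_i^+(\theta)$ and $F_i^-(\theta)$ be the maximum and the minimum of $f(\theta,x_i+\eps u)-y_i$ over $u\in B$. Put $\zeta_i=(F_i^++F_i^-)/2$ and $\omega_i=(F_i^+-F_i^-)/(2\eps)\ge0$. Since $B$ is symmetric, uniformly on $\Theta$,
\[
2nL_\eps=\sum_{i=1}^n(|\zeta_i|+\eps\omega_i)^2,\qquad \zeta=r+O(\eps^2),\qquad \omega_i=\|b_i(\theta)\|_*+O(\eps).
\]
Comparing $\theta_\eps$ with any interpolant $\theta'$ gives $\eps^{-2}|\zeta(\theta_\eps)|^2+|\omega(\theta_\eps)|^2\le2n\Omega(\theta')+O(\eps)$. Thus $r(\theta_0)=0$ and $\Omega(\theta_0)\le\Omega(\theta')$.

\emph{Step 2: residuals.} Since $J$ has rank $n$, the map $\theta\mapsto(\Pi(\theta-\theta_0),r(\theta))$ has a local $C^3$ inverse $\Xi$ near $0\in V$. Near $\theta_0$, the difference $f(\theta,x_i+\eps u)-f(\theta,x_i)$ is $O(\eps)$-Lipschitz in $\theta$, uniformly in $u$. So $\zeta-r$ is $O(\eps)$-Lipschitz and $\omega$ is $O(1)$-Lipschitz. For small $\eps$, the map
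\[
s\mapsto(r-\zeta)\big(\Xi(\Pi(\theta_\eps-\theta_0),s)\big)
\]
is therefore a $\frac12$-contraction of a fixed small closed ball into itself. It moves the point $r(\theta_\eps)$ by $|\zeta(\theta_\eps)|$. Its fixed point yields $\theta'\in\Theta$ with $\zeta(\theta')=0$ and $|\theta'-\theta_\eps|=O(|\zeta(\theta_\eps)|)$. Writing $\zeta$ and $\omega$ for the values at $\theta_\eps$, the inequality $L_\eps(\theta_\eps)\le L_\eps(\theta')$ becomes
\begin{equation}\label{eq:penalty}
|\zeta|^2+2\eps\sum_{i=1}^n|\zeta_i|\omega_i\le\eps^2\big(|\omega(\theta')|^2-|\omega|^2\big)\le M\eps^2|\zeta|
\end{equation}
for a constant $M$. Hence $\zeta=O(\eps^2)$. It follows that $t_\eps$ is bounded, that $L(\theta_\eps)=O(\eps^4)$, and that $\eps v_\eps\to0$.

\emph{Step 3: expansion.} For $v=(w,t)$, let $\theta=\Xi(\eps w,\eps^2t)$. The choice $v=v_\eps$ gives $\theta_\eps$. We have $|\theta-\theta_0|=O(\rho)$ and $\eps^2|t|\le\rho^2$. Expanding the identity $r(\theta)=\eps^2t$ gives first $\theta-\theta_0=\eps w+O(\rho^2)$, and then
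\[
\theta-\theta_0=\eps w+\eps^2\eta+O(\rho^3).
\]
This proves the last assertion of the theorem. Put $\psi_i(u)=(f(\theta,x_i+\eps u)-y_i)/\eps-b_i^Tu$. As in the proof of Theorem~\ref{thm:main},
\[
\psi_i=\eps\alpha_i+\eps^2\beta_i+o(\rho^2),\qquad
\nabla\psi_i=\eps(\tilde C_i^Tw+\tilde D_iu)+O(\rho^2),\qquad \nabla^2\psi_i=O(\eps),
\]
where $\eps\alpha_i=O(\rho)$ and $\eps^2\beta_i=O(\rho^2)$. Apply Lemma~\ref{lem:inner} to $(b_i,\psi_i)$ and to $(-b_i,-\psi_i)$, noting that $N(-b_i)=N(b_i)$. Up to $o(\rho^2)$, the quantity $\eps^{-1}\max_{u\in B}|f(\theta,x_i+\eps u)-y_i|$ equals
\[
\max_{s=\pm1}\ \max_{u\in U(sb_i)}\Big\{\|b_i\|_*+s(\eps\alpha_i+\eps^2\beta_i)+\tfrac{\eps^2}2N(b_i)\big[\tilde C_i^Tw+\tilde D_iu\big]\Big\}.
\]
Squaring commutes with this maximum. Indeed, if $b_i\neq0$, all the expressions in braces are positive for small $\rho$; if $b_i=0$, they come in pairs of opposite sign. On $U(sb_i)$ we have $s\|b_i\|_*=b_i^Tu$. Squaring, halving and averaging over $i$ therefore gives
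\[
\eps^{-2}L_\eps(\theta)=\Omega(\theta_0)+\max_{u\in U}\big\{\eps Q(v,u)+\eps^2K(v,u)\big\}+o(\rho^2),
\]
with $Q$ and $K$ as in \eqref{eq:game2}. Lemma~\ref{lem:core} now applies to $G_\eps(v)=\eps^{-3}\{L_\eps(\theta)-\eps^2\Omega(\theta_0)\}$, with $g\equiv0$. \qed

\subsection{Proof of Theorem \ref{thm:two}}
A norm is not differentiable at $0$, so all $b_i\ne0$, and the $\omega_i(\theta_\eps)$ are bounded away from zero. For small $\eps$, \eqref{eq:penalty} then forces $\zeta(\theta_\eps)=0$. Thus $\theta_\eps$ minimizes $|\omega|^2/(2n)$ subject to $\zeta=0$.

We show that this problem is smooth and even in $\eps$. Write $\sigma=\|\cdot\|_*$. For $\theta$ near $\theta_0$ and small $\eps$ of either sign, the map
\[
u\mapsto\nabla\sigma\big(\nabla_xf(\theta,x_i+\eps u)\big)
\]
is a contraction of $B$. By the implicit function theorem, its fixed point $u_i(\theta,\eps)$ is smooth, and so is $F_i(\theta,\eps)=f(\theta,x_i+\eps u_i(\theta,\eps))-y_i$. For $\eps>0$, first-order optimality shows that $u_i(\theta,\eps)$ is the maximizer of $f(\theta,x_i+\eps u)$ over $B$, and that $u_i(\theta,-\eps)$ is the minimizer of $f(\theta,x_i-\eps u)$. Hence $F_i^\pm(\theta)=F_i(\theta,\pm\eps)$, and $\zeta,\omega$ extend to smooth functions of $(\theta,\eps)$ that are even in $\eps$. Lemma~\ref{lem:inner} identifies the Taylor coefficients:
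\[
F_i(\theta,\eps)=r_i(\theta)+\eps\|b_i(\theta)\|_*+\eps^2\kappa_i(\theta)+\eps^3\tau_i(\theta)+O(\eps^4).
\]
Consequently $\zeta=r+\eps^2\kappa+O(\eps^4)$ and $|\omega|^2/(2n)=\Omega+\eps^2\Omega_2+O(\eps^4)$. By joint smoothness, these expansions may be differentiated in $\theta$.

Since $J$ has rank $n$, the point $\theta_\eps$ has a Lagrange multiplier $\lambda_\eps$, and $\lambda_\eps\to\lambda$. The pair $(\theta_\eps,\lambda_\eps)$ solves
\[
\nabla_\theta\big(|\omega|^2/(2n)+\lambda_\eps^T\zeta\big)=0,\qquad\zeta=0 .
\]
At $(\theta_0,\lambda)$ and $\eps=0$, the Jacobian of this system is the matrix in \eqref{eq:two}. It is invertible because $J$ has rank $n$ and $A$ is positive definite on $\ker J$. By the implicit function theorem, the local solution is unique and smooth in $\eps$. By uniqueness, it is even. Comparing coefficients of $\eps^2$ gives \eqref{eq:two}. Finally, $\zeta(\theta_\eps)=0$ gives $r(\theta_\eps)=-\eps^2\kappa(\theta_0)+O(\eps^4)$, and the formula for $L(\theta_\eps)$ follows. \qed

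\subsection{Proof of Theorem \ref{thm:hard}}
Let $q(u)=\sum_{j<k}q_{jk}u_ju_k$ have integer coefficients. Maximizing $q$ over $\{\pm1\}^m$ contains the NP-hard maximum cut problem \cite{karp}. With $\xi=x-x_1$ and $\Theta=[-1,1]$, take
\[
l=\tfrac12\theta^2+\xi_1+\theta\xi_2+q(\xi).
\]
Then $\theta_0=0$, $H=1$, and $U(a_1)=\{u\in[-1,1]^m:u_1=1\}$. Let $q_\pm$ be the maximum of $q$ over sign vectors with $u_1=1$ and $u_2=\pm1$. Since $vu_2+q(u)$ is affine in each coordinate of $u$,
\[
G(v)=\tfrac12v^2+\max\{v+q_+,\,-v+q_-\}=\tfrac12v^2+|v+\Delta|+\tfrac12(q_++q_-),
\]
where $\Delta=(q_+-q_-)/2$. All values of $q$ on sign vectors have the same parity, so $\Delta$ is an integer. Theorem~\ref{thm:nonsingular} then gives $\cI=-\operatorname{sgn}\Delta$.

An approximation within $1/3$ thus determines the sign of $q_+-q_-$. As $q$ is even, it provides $s\in\{\pm1\}$ such that some maximizer of $q$ has $u_2=su_1$. Substituting this relation gives, up to an additive constant, an instance with one variable fewer and no larger sum of absolute coefficients. After $m-1$ calls we have a maximizer. \qed

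\subsection{Proof of Theorem \ref{thm:regression}}
\emph{Part I.} On $\theta_0+\ker H$ the residuals are constant, so $L$ is constant and $R=\avg|r_i|\,\|b_i(\theta)\|_*$ is piecewise linear. Uniqueness of the minimizer therefore gives a positive directional derivative $R'(\theta_0;z)$ for every non-zero $z\in\ker H$. Since $R'(\theta_0;z)=\max_uc(u)^Tz$, we obtain $\cC=\{0\}$. If $U$ were a single point, $R'(\theta_0;\cdot)$ would be linear, which is possible only when $\ker H=\{0\}$.

\emph{Part II.} Here $b_i(\theta_0+w)=b_i+\tilde C_i^Tw$. Let $\sigma_i(w)=\max_{u\in U(b_i)}w^T\tilde C_iu$ be the directional derivative of $\|b_i(\cdot)\|_*$ at $\theta_0$. For $z=(w,t)\in V$,
\begin{equation}\label{eq:support}
\max_{u\in U}c(u)^Tz=\avg\|b_i\|_*\big(|t_i|+\sigma_i(w)\big)\ge\Omega'(\theta_0;w)\ge0 .
\end{equation}
Hence $G$ is bounded below.

We first show that $S\ne\emptyset$. The set $U$ is a union of the polytopes $\prod_iU(\pm b_i)$, and $c$ is affine on each of them. For a non-empty union $U'$ of faces of these polytopes, put $G_{U'}(v)=\max_{u\in U'}Q(v,u)$. We claim that $G_{U'}$ attains its infimum whenever it is bounded below, and argue by induction on the number of faces contained in $U'$. Consider the directions $z$ with $c^Tz\le0$ on $U'$. If all of them satisfy $c^Tz\equiv0$ on $U'$, they form a subspace. Then $G_{U'}$ is constant along this subspace and coercive on its orthogonal complement, so the claim holds.

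Otherwise, choose such a $z$ with $c^Tz\not\equiv0$ on $U'$, and let $U''=\{u\in U':c(u)^Tz=0\}$. This is a smaller union of faces, and it is non-empty because $G_{U'}$ is bounded below. As in \eqref{eq:eb}, $\operatorname{dist}(u,U'')\le-Mc(u)^Tz$ on $U'$. Since $Q(v,\cdot)$ is Lipschitz, for each $v$ we have $G_{U'}(v+sz)=G_{U''}(v)$ for all large $s$. Also $G_{U''}\le G_{U'}$. The two infima therefore agree, and a minimizer of $G_{U''}$ yields one of $G_{U'}$. This proves the claim.

Next, $N(b_i)=0$ and $\beta_i$ is affine in $v$, so
\[
E_\mu[z]=\avg\int(t_i+w^T\tilde C_iu_i)^2\,d\mu .
\]
Suppose that $z\in\cC$ and $E_\mu[z]=0$ for all $\mu\in\Lambda$. Then the $i$-th summand of $c(u)^Tz$ vanishes for some $u_i$, so its maximum $\|b_i\|_*(|t_i|+\sigma_i(w))$ is non-negative. These maxima have a non-positive sum because $z\in\cC$. Hence $\sigma_i(w)=-|t_i|$ whenever $b_i\neq0$.

If $b_i=0$, then $Q$ does not involve $u_i$, so we may replace the $i$-th coordinate of $\mu$ by any point of $B$ and remain in $\Lambda$. This gives $t_i=0$ and $\tilde C_i^Tw=0$. Thus $\sigma_i(w)=-|t_i|\le0$ for every $i$.

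The dual norm is piecewise linear, so $\Omega(\theta_0+sw)\le\Omega(\theta_0)$ for small $s>0$. These points are interpolants, and uniqueness gives $w=0$. It follows that $t=0$ as well. By compactness of $\{z\in\cC:|z|=1\}$, we conclude that $\gamma>0$. The final assertion follows from Theorems~\ref{thm:main} and~\ref{thm:interp}. \qed

\subsection{Proof of Corollary \ref{cor:dro}}
Fix $\theta$ near $\theta_0$ and a small $\eps$. Let $(\delta_i^*)$ maximize $\avg l(\theta,x_i+\delta_i,y_i)$ over deterministic perturbations with $\avg|\delta_i|^2\le\eps^2$. The stacked gradient is bounded away from zero, so the constraint is active and
\[
\nabla_xl(\theta,x_i+\delta_i^*,y_i)=\lambda\delta_i^*\qquad\text{for all }i,
\]
with $\lambda\ge c_0/\eps$ for a constant $c_0>0$. For small $\eps$, the function $\delta\mapsto l(\theta,x_i+\delta,y_i)-\frac\lambda2|\delta|^2$ is concave on $\R^m$ and stationary at $\delta_i^*$. Hence, for all $\delta$,
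\[
l(\theta,x_i+\delta,y_i)\le l(\theta,x_i+\delta_i^*,y_i)+\tfrac\lambda2\big(|\delta|^2-|\delta_i^*|^2\big).
\]
Taking expectations and averaging over $i$ shows that no feasible random perturbation does better than $(\delta_i^*)$. On a fixed closed ball around $\theta_0$, the function $L^{\rm DRO}_\eps$ thus equals the robust risk of the stacked problem. The stacked norm is Euclidean, with unique steepest direction $u_i=a_i/(\frac1n\sum_j|a_j|^2)^{1/2}$. Corollary~\ref{cor:closed} applies with $\Theta$ replaced by this ball. \qed

\end{document}
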